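# Nearly Linear Time Approximation Schemes for Least-Squares Splines with Free Knots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Splines are a standard way to summarize one-dimensional data. Placing their knots optimally is a nonconvex problem that has been studied since the 1960s. The fast algorithms known for histograms and discontinuous piecewise polynomials do not solve it, because smoothness couples all the pieces.

We give a deterministic approximation scheme for this problem, for every fixed degree $d$ and every order of smoothness. The input is a piecewise polynomial of degree at most $d$, with $s$ pieces and $L$-bit data. In time $s\cdot L^{O(1)}\delta^{-O(d)}$ we compute a spline with at most $k$ knots whose $L_2$-error is within a factor $1+\delta$ of the infimum over all real knot positions. If that infimum is zero, the error is at most $2^{-L}$. A single run serves all values of $k$. To our knowledge, no polynomial-time approximation scheme was previously known for quadratic or cubic splines.

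As a consequence, we learn near-optimal $k$-knot splines from $O(1/\varepsilon^2)$ samples of a discrete distribution, up to additive error $\varepsilon$. We also obtain a nearly linear time scheme for spline regression on equally spaced data. Up to an exponentially small additive term, it competes with all splines that have at least $d+1$ data points between consecutive knots.

## 1. Introduction

A synopsis of a dataset is judged by its size, its accuracy, and the time needed to build it. Acharya, Diakonikolas, Hegde, Li, and Schmidt [ADHLS15] showed that, for histograms and piecewise polynomials of fixed degree, all three can be brought within constant factors of optimal. Their algorithm, like the dynamic programs that preceded it, depends on the fact that each piece can be fitted separately once the breakpoints are known.

The piecewise polynomials most often used in statistics and numerical analysis are *splines*, whose pieces join smoothly at points called *knots*. Smoothness saves space. A further piece of a cubic spline costs two numbers, whereas a further unconstrained cubic piece costs five. However, smoothness also makes the best polynomial on one interval depend on the data and the knots everywhere else.

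The task of choosing $k$ knots to minimize the squared error is known as *free-knot spline approximation*. It goes back at least to de Boor and Rice [dBR68]. The objective has many stationary points [Jup78], and its infimum may be approached only as knots collide. The usual methods are local search, which has no approximation guarantee, and global optimization, which has no polynomial time bound.

In this work we show that free-knot approximation in $L_2$ admits a fully polynomial approximation scheme for every fixed degree. The scheme never exceeds the knot budget, and its running time is nearly linear in the number of input pieces.

## 2. Our Results and Techniques

### 2.1 Basic Definitions.

Fix integers $0\le r<d$. Polynomials in $x$ have degree at most $d$ unless stated otherwise. Constant factors in $O(\cdot)$ may depend on $d$, but the constants in exponents such as $L^{O(1)}$ and $\delta^{-O(d)}$ are absolute. We write $(x)_+^j$ for $x^j$ if $x>0$ and for $0$ otherwise.

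**Splines.** A *spline* with knots $t_1<\dots<t_k$ is a function
$$f(x)=P(x)+\sum_{i=1}^k\sum_{j=r+1}^d a_{ij}(x-t_i)_+^j ,$$
where $P$ is a polynomial. Equivalently, $f$ is a $C^r$ piecewise polynomial. Ordinary cubic splines have $d=3$ and $r=2$. Let $\mathcal S_k$ be the set of splines with at most $k$ knots, all in $(0,n)$.

For an interval $I$, put $\|g\|_I^2=\int_I g^2$, and let $\|g\|=\|g\|_{[0,n]}$. Define
$$\mathrm{opt}_k(q)=\inf_{f\in\mathcal S_k}\|q-f\|,\qquad \mathrm{err}_q(I)=\min_P\|q-P\|_I^2 .$$

**Inputs.** An *$(s,L)$-input* is a function $q$ on $[0,n]$, with $n\le 2^L$, that has integer *breakpoints* $0=b_0<\dots<b_s=n$. On each *input piece* $(b_{i-1},b_i)$ it is a polynomial with integer coefficients of magnitude at most $2^L$. Fixed-point data take this form after scaling. Our running times account for the bit lengths of all numbers.

### 2.2 Main Results.

**Theorem 2.1 (Main).** *There is a deterministic algorithm that, given an $(s,L)$-input $q$ and $0<\delta\le 1/2$, runs in time $s\cdot L^{O(1)}\delta^{-O(d)}$. Afterwards, for any $k\ge0$, it outputs in time $(k+1)(L/\delta)^{O(1)}$ a spline $f_k\in\mathcal S_k$ with rational knots and coefficients such that*
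$$\|q-f_k\|\le(1+\delta)\,\mathrm{opt}_k(q)$$
*if $\mathrm{opt}_k(q)>0$, and $\|q-f_k\|\le2^{-L}$ otherwise.*

The last clause is needed because a zero infimum need not be attained, for example when $q$ has a jump.

We identify a distribution $p$ on $\{1,\dots,n\}$ with the step function equal to $p(i)$ on $(i-1,i]$. This identification preserves $\ell_2$-distances.

**Theorem 2.2 (Learning).** *There is an algorithm that, given $0<\varepsilon,\xi,\delta\le1/2$, draws $m=O(\varepsilon^{-2}\log(1/\xi))$ samples from an arbitrary $p$ and runs in time $m\,(\log mn)^{O(1)}\delta^{-O(d)}$. With probability at least $1-\xi$, the splines $f_k\in\mathcal S_k$ that it provides satisfy $\|p-f_k\|\le(1+\delta)\,\mathrm{opt}_k(p)+\varepsilon$ for all $k$.*

As with the piecewise polynomial hypotheses of [ADHLS15], $f_k$ is not required to be a density.

For regression, call the integers $0,\dots,n$ *sites*. A spline is *resolved* if at least $d+1$ sites lie strictly between any two consecutive knots.

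**Theorem 2.3 (Regression).** *Let $y_0,\dots,y_n$ be integers with $n,|y_i|\le2^L$. Given $k\le n$ and $0<\delta\le1/2$, one can compute in deterministic time $n\cdot L^{O(1)}\delta^{-O(d^2)}$ a spline $f\in\mathcal S_k$, not necessarily resolved, such that for every resolved $f^*\in\mathcal S_k$,*
$$\sum_i(y_i-f(i))^2\le(1+\delta)\sum_i(y_i-f^*(i))^2+2^{-L}.$$

**Techniques.** A dynamic program for splines must carry a polynomial as its state, and this creates two difficulties. First, a rounded state no longer joins smoothly to its neighbors, and a small mismatch on a short piece can become enormous on a long one. Second, the knots cannot be rounded independently. For example, three knots connect two given cubics only if the knots satisfy an algebraic equation.

We round the state only on selected pieces, which we call *anchors*. An anchor is at least as long as several consecutive neighbors on one side. A mismatch on an anchor can therefore be absorbed by knots that are already present, with constant amplification.

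Every spline has anchors spaced $O(d)$ knots apart. Between two anchors we keep the knots as real variables, and solve for them with constant-size systems of polynomial inequalities. The anchors can also be chosen so that the distance between consecutive ones is at most a constant times the length of the longer one. Spline fitting then becomes a constrained shortest path problem in a graph of small width, which we solve without rounding the knot count.

### 2.3 Comparison with Previous Work.

For discontinuous pieces, Guha, Koudas, and Shim [GKS06] and Tatti [Tat19] give $(1+\delta)$-approximations with $k$ pieces. Lokshtanov, Suri, and Xue [LSX21] treat the penalized problem. These algorithms, and the oracle framework of [ADHLS15, Section 4], require the error to be a sum of independent interval costs.

A discontinuous fit can be smoothed by spending several knots at each jump, four in the cubic case. This gives no guarantee for the original budget. Indeed, even one extra knot can reduce the optimal error by an unbounded factor.

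For continuous piecewise *linear* fits, Aronov et al. [AAK+06] give a fully polynomial approximation scheme. This is the closest earlier result that we know. It handles arbitrary point sets, which Theorem 2.3 does not, but its running time is far from linear. The exact dynamic programs of [TF18, FML19] for piecewise linear fits perform well in practice, but are not accompanied by polynomial worst-case bounds.

For higher degrees, existing approaches include local optimization [dBR68, Jup78], knot removal [LM88], and global optimization [Bel04, MCK23].

Several of our ingredients are classical.

- Lemma 3.1 is a form of the knot-independent stability of B-splines [dB01].
- Lemma 4.1 treats blocks with and without a knot separately, as in [ADHLS15, Theorem 3.3] and in coresets for segmentation [RVF+14].
- Lemma 4.2 uses the standard rounding of bicriteria path costs [War87, MRS+98].

The new part is the reduction of Section 3 and its discrete counterpart in Section 5. The constants are large, and we make no claim of practical efficiency.

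**Paper Structure.** Section 3 reduces spline fitting to a path problem. Section 4 solves that problem and proves Theorems 2.1 and 2.2. Section 5 proves Theorem 2.3. One lemma is deferred to the appendix.

## 3. From Splines to Paths

We may assume that $\delta$ is a power of $1/2$ smaller than a suitable constant. By enlarging $L$, we may also assume $\delta\ge2^{-L}$. Set
$$D=4d+5,\qquad \Lambda=A/\delta,\qquad \tau=2^{-CL},$$
where $A$ and then $C$ are sufficiently large integer constants. Let $M=2^{O(L)}$ be an integer with $M\ge\|q\|+1$.

### 3.1 Bridges.

Let $T$ be a finite nonempty set and $P$ a polynomial. A *bridge for $P$ on $T$* is a spline with knots $T$ that equals $0$ to the left of $T$ and $P$ to the right of $T$.

**Lemma 3.1.** *A bridge exists whenever $|T|\ge d+1$. If a bridge exists and $K\supseteq T$ is a compact interval of positive length, then some bridge $\sigma$ satisfies $\max_K|\sigma|=O(\max_K|P|)$.*

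*Proof.* Rescale so that $K=[0,1]$. List each element of $T$ exactly $d-r$ times. Let $z_0,\dots,z_\nu$ be the first $\min\{d+1,(d-r)|T|\}$ entries of the list.

For $x\notin T$, let $\sigma_j(x)$ be the divided difference of $z\mapsto(x-z)_+^d$ at $z_0,\dots,z_j$. It is a linear combination of functions $(x-t)_+^{d-e}$ with $t\in T$ and $e<d-r$. Hence it extends to a spline with knots $T$ that vanishes to the left of $T$.

A divided difference of order $j$ is at most the supremum of the $j$th derivative divided by $j!$, so $|\sigma_j|\le\binom dj$ on $K$. To the right of $T$, the spline $\sigma_j$ is a polynomial $\pi_j$ of degree $d-j$. Its leading coefficient is $(-1)^j\binom dj$, and all its coefficients are $O(1)$.

If $\nu=d$, the $\pi_j$ span all polynomials. If $\nu<d$, then by counting dimensions the $\sigma_j$ span all splines with knots $T$ that vanish to the left of $T$. So whenever a bridge exists, we can write $P=\sum_jc_j\pi_j$. This system is triangular, which gives $|c_j|=O(\max_K|P|)$. Take $\sigma=\sum_jc_j\sigma_j$. □

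The bound does not depend on how close together the knots are. As a first application, we show that no input piece needs many knots.

**Lemma 3.2.** *For every $k$ there is $f\in\mathcal S_k$ that has at most $2d+2$ knots in each input piece and satisfies $\|q-f\|^2\le\mathrm{opt}_k(q)^2+\tau$.*

*Proof.* Start with a spline whose squared error is within $\tau/2$ of the infimum. Suppose an input piece $(b,b')$ contains more than $2d+2$ knots. Replace them by $d+1$ knots in $(b,b+h)$ and $d+1$ knots in $(b'-h,b')$.

Use the first group to pass from the spline's polynomial just right of $b$ to the polynomial of $q$. Use the second group to pass to the spline's polynomial just left of $b'$. By Lemma 3.1, these transitions are bounded independently of $h$, so the error on $(b,b')$ tends to zero with $h$. Nothing changes outside $(b,b')$. Repeat this for every such piece. □

### 3.2 The Graph.

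**Intervals.** For an interval $J$, let $\widehat J$ be the open interval with the same midpoint and radius $20D|J|$. Call $J=[a2^j,(a+1)2^j]\subseteq[0,n]$, with $a,j\in\mathbb Z$, *admissible* if $|J|\ge1/(4D)$ and $\widehat J$ contains a breakpoint.

There are $O(L)$ possible lengths, and a point lies in $O(1)$ intervals $\widehat J$ of each length. Hence there are $O(sL)$ admissible intervals, and each point lies in $\widehat J$ for $O(L)$ of them.

**Nets.** For each admissible $J$ we use a set $\mathcal N_J$ of $O(L\delta^{-d-1})$ polynomials with the following property. Whenever $\|q-P\|_J\le M$, some $P'\in\mathcal N_J$ satisfies
$$2\Lambda\|P-P'\|_J^2\le\delta\|q-P\|_J^2+\tau. \tag{1}$$

To construct this set, let $Q$ be the best polynomial fit to $q$ on $J$. Let $\ell_0,\dots,\ell_d$ be the Legendre polynomials on $J$, so that $\|\sum a_j\ell_j\|_J^2=|J|\sum a_j^2/(2j+1)$. Let $\kappa$ be a small constant multiple of $\delta$. For each power of two $\rho$ from $\rho_0=2^{-O(L)}$ to $2^{O(L)}$, include every $Q+\sum a_j\ell_j$ with $a_j\in\kappa\rho\mathbb Z\cap[-\rho,\rho]$.

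To check (1), write $P-Q=\sum a_j\ell_j$, take the least $\rho\ge\max|a_j|$ in the range, and round the $a_j$ toward zero. The squared rounding error is at most $(d+1)\kappa^2\rho^2|J|$.

- If $\rho>\rho_0$, then $\rho^2|J|=O(\|P-Q\|_J^2)=O(\|q-P\|_J^2)$, and (1) follows from the choice of $\kappa$.
- If $\rho=\rho_0$, then (1) holds once $\rho_0$ is small enough.

**Nodes.** An *inner node* $u$ consists of an admissible interval $J_u$, a polynomial $P_u\in\mathcal N_{J_u}$, and a *side*, left or right. Its position $x_u$ is the midpoint of $J_u$. We add a *source* at $0$ and a *sink* at $n$, and put $\widehat J=\mathbb R$ for both.

A pair $(u,v)$ with $x_u<x_v$ is *compatible* if $x_u\in\widehat J_v$ or $x_v\in\widehat J_u$.

Each point lies in $\widehat J_u$ for at most $w=O(L^2\delta^{-d-1})$ nodes $u$. There are $N=O(sw)$ nodes and $O(Nw)$ compatible pairs.

**Links.** A *link* for a compatible pair $(u,v)$ is a spline $g$ with fewer than $4D$ knots, all in $(x_u,x_v)$, such that:

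- if $u$ has side right, at least $d+1$ of the knots lie in $\widehat J_u$;
- if $v$ has side left, at least $d+1$ of the knots lie in $\widehat J_v$.

Let $g^-$ and $g^+$ be the leftmost and rightmost polynomials of $g$. The *weight* of the link is
$$W(g)=\|q-g\|_{[x_u,x_v]}^2+\Lambda\|g^--P_u\|_{J_u}^2+\Lambda\|g^+-P_v\|_{J_v}^2 .$$
A term that refers to the source or the sink is omitted. A *chain* is a sequence of links leading from the source to the sink. Its weight and its knot count are the sums over its links.

### 3.3 Analysis of the Reduction.

The links of a chain need not agree at the nodes. We first show that this can be repaired without adding knots.

**Lemma 3.3.** *From a chain with $k$ knots and weight $W$, one can construct $f\in\mathcal S_k$ with $\|q-f\|^2\le(1+\delta)W$.*

*Proof.* Let the links be $g_1,\dots,g_l$, and let the nodes have positions $0=x_0<\dots<x_l=n$. Write $J_i$ and $P_i$ for the data of the $i$th node. Let $G$ equal $g_i$ on $(x_{i-1},x_i]$, with $0$ included in the first interval.

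For $0<i<l$, put $E_i=g_{i+1}^--g_i^+$. Then $G-\sum_iE_i\mathbf 1_{x>x_i}$ has no break at any $x_i$. It is therefore a spline whose knots are those of the links.

The link on the designated side of node $i$ has $d+1$ knots in $\widehat J_i$. Let $\sigma_i$ be the bridge for $E_i$ on these knots given by Lemma 3.1. Set
$$c_i=\sigma_i-E_i\mathbf 1_{x>x_i},\qquad f=G+\sum_ic_i .$$
Then $f\in\mathcal S_k$.

The function $c_i$ vanishes outside the convex hull of $x_i$ and the $d+1$ chosen knots. This hull lies in $\widehat J_i$, and it also lies in the domain of one adjacent link. The ratio $|\widehat J_i|/|J_i|$ is constant, so equivalence of norms on polynomials gives
$$\|c_i\|^2=O\Big(|\widehat J_i|\sup_{\widehat J_i}E_i^2\Big)=O\big(\|E_i\|_{J_i}^2\big).$$

The domain of each link carries at most two corrections. For $A$ large enough, it follows that
$$\|f-G\|^2\le2\sum_i\|c_i\|^2\le A\sum_i\big(\|g_i^+-P_i\|_{J_i}^2+\|g_{i+1}^--P_i\|_{J_i}^2\big).$$
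Finally,
$$\|q-f\|^2\le(1+\delta)\big(\|q-G\|^2+\delta^{-1}\|f-G\|^2\big)\le(1+\delta)W. \qquad\square$$

For the converse, we must choose anchors that satisfy both the side conditions and compatibility.

**Lemma 3.4.** *For every $k$ there is a chain with at most $k$ knots, $O(s)$ links, and weight at most $(1+\delta)\,\mathrm{opt}_k(q)^2+O(s\tau)$.*

*Proof.* Take $f$ from Lemma 3.2, with knots $t_1<\dots<t_{k'}$. Then $k'\le k$, $k'=O(s)$, and $\|q-f\|\le M$. Put $t_0=0$, $t_{k'+1}=n$, and $I_i=[t_i,t_{i+1}]$.

*Choosing the anchors.* Mark the indices $0$ and $k'$. While two consecutive marks $a<b$ satisfy $b-a\ge4D$, mark an index $i$ in the *window* $[a+D,b-D]$ that maximizes $|I_i|$. The indices marked in this loop are the anchors.

At termination, consecutive marks differ by less than $4D$. Every anchor is at distance at least $D$ from all other marks.

*Choosing the nodes.* Let $i$ be an anchor, and let $J$ be a longest dyadic interval contained in $I_i$. Then $|J|\ge|I_i|/4$.

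The window of $i$ contained at least $2D+1$ indices, so it contained $D$ indices on one side of $i$. Designate that side. The $D$ pieces next to $I_i$ on that side are no longer than $I_i$. Their $D+1$ endpoints are therefore knots that lie in $\widehat J$.

These $4d+6$ knots cannot all lie in one input piece, so $\widehat J$ contains a breakpoint. Moreover, an interval of length less than one contains at most one breakpoint, and hence at most $2(2d+2)+1=4d+5$ knots. So the $D$ pieces have total length at least one, which gives $|I_i|\ge1/D$. Thus $J$ is admissible.

Complete the node by applying (1) to the polynomial of $f$ on $I_i$. To the marks $0$ and $k'$ assign the source and the sink.

*Compatibility.* Pairs that involve the source or the sink are compatible. Let $a<b$ be consecutive anchors, and suppose that $b$ was marked first. The other case is symmetric.

Let $a'$ be the mark immediately left of $b$ at the time $b$ was marked. Since $a$ was marked later, $a\ge a'+D$. Hence all of $a,\dots,b$ belonged to the window of $b$, and none of $I_a,\dots,I_b$ is longer than $I_b$. The two node positions are therefore within $4D|I_b|\le16D|J_b|$ of each other, and the pair is compatible.

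*The links.* Between consecutive nodes, use the restriction of $f$, with its first and last polynomials extended. For consecutive marks $a\le b$, this link has the $b-a<4D$ knots $t_{a+1},\dots,t_b$.

A link next to an anchor has at least $D$ knots. So it contains the $d+1$ knots nearest to the anchor on that side, and the side conditions hold.

The chosen intervals $J$ are disjoint, and each appears in two links. By (1), the total weight is at most $(1+\delta)\|q-f\|^2+O(s\tau)$. □

## 4. Near-optimal Splines in Nearly Linear Time

It remains to find a chain of nearly minimum weight for each knot budget.

> **Algorithm 1** FitSpline$(q,\delta)$
>
> 1. Compute the prefix integrals of $q^2$ and of $x^jq$, for $0\le j\le d$, at all breakpoints.
> 2. List the nodes and the compatible pairs.
> 3. For each compatible pair and each $c<4D$, find a light link with $c$ knots (Lemma 4.1).
> 4. Compute the trade-off between knot count and weight over chains of these links (Lemma 4.2).
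> 5. Given $k$, take the lightest stored chain with at most $k$ knots and repair it (Lemma 3.3).

After Step 1, we can compute best polynomial fits, the values $\mathrm{err}_q(I)$, and weights of links exactly. Each such computation takes time polynomial in the bit lengths involved.

### 4.1 Finding the Links.

We use the following consequence of cylindrical algebraic decomposition [Col75, BPR06].

**Fact 4.1.** *Consider a constant number of strict polynomial inequalities, of constant degree, in a constant number of real variables, with $B$-bit rational coefficients. In time $B^{O(1)}$ one can decide whether they have a common solution and, if so, find a rational one.*

The weight of a link depends on up to $s$ input pieces, so we first compress the input.

**Lemma 4.1.** *After $s(L/\delta)^{O(1)}$ preprocessing time, each compatible pair $(u,v)$ and each $c<4D$ can be processed in time $L^{O(1)}\delta^{-O(d)}$ with the following guarantee. If $g^*$ is any link for $(u,v)$ with $c$ knots and $W(g^*)\le3M^2$, then the procedure returns a link $g$ with $c$ knots and*
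$$W(g)\le(1+20\delta)W(g^*)+\tau .$$

*Proof.* Consider the $O(L)$ scales $\lambda=\tau,2\tau,4\tau,\dots$ up to $6M^2$. For each scale put $\theta=\delta^2\lambda/(4D+1)$.

Scan the input pieces from left to right, grouping them greedily into maximal *blocks* $B$ with $\mathrm{err}_q(B)\le\theta$. The union of two consecutive blocks then has error greater than $\theta$. Let $q_\lambda$ be the best polynomial fit to $q$ on each block. Let $\widetilde W$ be $W$ with $q_\lambda$ in place of $q$. Write $I=[x_u,x_v]$ and $R=\|q-q_\lambda\|_I^2$.

For any link $g$,
$$W(g)-\widetilde W(g)-R=2\int_I(q-q_\lambda)(q_\lambda-g).$$
By orthogonality, the integral vanishes on every block that lies in $I$ and has no knot in its interior. At most $c+2\le4D+1$ other blocks overlap $I$. The Cauchy–Schwarz inequality now gives
$$|W(g)-\widetilde W(g)-R|\le2\delta\sqrt{\lambda\widetilde W(g)}\le\delta\big(\lambda+\widetilde W(g)\big). \tag{2}$$

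If some link has weight at most $\lambda$, then $I$ meets only $O(\delta^{-2})$ blocks. To see this, pair up consecutive blocks. Apart from $O(1)$ exceptions, each pair lies in $I$ and contains no knot, so it contributes more than $\theta$ to the weight. We skip every scale at which this bound on the number of blocks fails.

At each remaining scale, enumerate the $\delta^{-O(d)}$ assignments of the ordered knots to interiors of blocks. For a fixed assignment, $\widetilde W$ is a polynomial of constant degree in the knots and coefficients of $g$. Its coefficients have $(L/\delta)^{O(1)}$ bits. The assignment and the conditions defining a link are strict linear inequalities in the knots.

For each $z\in\{\delta\lambda,2\delta\lambda,\dots,4\lambda\}$, add the inequality $\widetilde W<z$ and apply Fact 4.1. Among all links found, return the one with the smallest true weight $W$.

For the analysis, take the least scale $\lambda\ge W(g^*)$. By (2), $\widetilde W(g^*)\le3\lambda$. Let $z$ be the least threshold greater than $\widetilde W(g^*)$. A small perturbation moves the knots of $g^*$ off the block boundaries and preserves all the strict inequalities. So we find a link $g$ with $\widetilde W(g)<z\le\widetilde W(g^*)+\delta\lambda$.

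Applying (2) to both links gives $W(g)\le W(g^*)+10\delta\lambda$. The lemma follows because $\lambda\le\max\{\tau,2W(g^*)\}$. □

### 4.2 Finding the Chains.

Discard computed links of weight greater than $7M^2$, and raise weights below $\tau$ to $\tau$. Regard the remaining links as the edges of a directed acyclic graph.

**Lemma 4.2.** *In time $Nw^3(L/\delta)^{O(1)}$ one can compute an implicit list of $O(L^2/\delta)$ chains, each with an upper bound on its weight, that has the following property. For every chain of edges with $k$ knots and weight $W$, the list contains a chain with at most $k$ knots and upper bound at most $(1+2\delta)W$.*

*Proof.* Sort the nodes $u_1,\dots,u_N$ by position, and define the layers $V_i=\{v:x_{u_i}\in\widehat J_v\}$. Then $|V_i|\le w$ and $u_i\in V_i$. The layers containing any given node are consecutive.

Let $T_i$ be the $V_i\times V_i$ matrix whose $(a,b)$ entry is a set of pairs (knot count, weight). It has one pair for each path from $a$ to $b$ inside $V_i$ with at most two edges. The empty path is included when $a=b$. We multiply such matrices by adding pairs and taking the union over common intermediate nodes.

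Every pair in the (source, sink) entry of $T_1T_2\cdots T_N$ comes from a chain. Conversely, consider a chain. By compatibility, an edge from $u_i$ to $u_j$ lies inside $V_i$ or inside $V_j$. Assign it to such a layer. The assigned indices are nondecreasing along the chain, and each is used at most twice. Each node belongs to every layer between those of its incoming and outgoing edges, and the source and sink belong to all layers. Hence the chain is represented in the product.

Evaluate the product along a balanced binary tree of depth $h=\lceil\log_2N\rceil=O(L)$. At each tree node, round weights up to floating-point numbers with relative error at most $\delta/(h+1)$. In each entry, keep only the smallest knot count for each rounded weight, together with back pointers.

Nonzero weights lie between $\tau$ and $2^{O(L)}$, so each entry holds $O(L^2/\delta)$ pairs. This gives the time bound. Knot counts are never rounded. By induction on the depth, weights grow by a factor of at most $(1+\delta/(h+1))^{h+1}\le1+2\delta$. □

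### 4.3 Analysis of Algorithm 1.

To absorb the additive terms we need the following lemma, which is proved in the appendix.

**Lemma 4.3.** *For an $(s,L)$-input $q$, either $\mathrm{opt}_k(q)=0$ or $\mathrm{opt}_k(q)\ge2^{-O(L)}$.*

*Proof of Theorem 2.1.* The chain of Lemma 3.4 has weight at most $3M^2$. Replace each of its links by the one computed in Lemma 4.1. None of these is discarded. By Lemmas 4.2 and 3.3, the output has at most $k$ knots and satisfies
$$\|q-f_k\|^2\le(1+O(\delta))\,\mathrm{opt}_k(q)^2+O(s\tau).$$

Recall that $s\le2^L$ and $\delta\ge2^{-L}$. For $C$ large enough, the last term is at most $2^{-2L}$. By Lemma 4.3, it is also at most $\delta\,\mathrm{opt}_k(q)^2$ whenever the optimum is positive. Rescaling $\delta$ gives the error bound.

There are $O(sw^2)$ compatible pairs, so Lemmas 4.1 and 4.2 give the stated running time.

It remains to bound the time for a query. Every inner node of a chain is adjacent to a link that has a knot. A chain with at most $k$ knots therefore has $O(k+1)$ links. We recover them from the back pointers, skipping entries of weight zero, which represent empty paths. Each correction in Lemma 3.3 takes $O(1)$ rational operations and affects $O(1)$ pieces. □

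*Proof of Theorem 2.2.* By [ADHLS15, Lemma 3.1], the empirical distribution $\widehat p$ of $m=O(\varepsilon^{-2}\log(1/\xi))$ samples satisfies $\|\widehat p-p\|\le\varepsilon/4$ with probability at least $1-\xi$. On this event, $\mathrm{opt}_k(\widehat p)\le\mathrm{opt}_k(p)+\varepsilon/4$ for all $k$.

The function $m\widehat p$ is an $(s,L)$-input with $s\le2m+1$ and $L=O(\log mn)$. Apply Theorem 2.1 with $2^{-L}\le\varepsilon/4$, divide the output by $m$, and use the triangle inequality. □

## 5. Regression on Discrete Data

We now measure the error against the data by the counting measure $\mu$ on the sites. The two mismatch terms in $W$ remain integrals.

Call a measure $\nu$ *even* on an interval $K$ if $\nu(I)=|I|\pm O(1)$ for all subintervals $I$ of $K$. For a polynomial $P$, every superlevel set of $P^2$ is a union of $O(1)$ intervals, and $\sup_KP^2=O(\|P\|_K^2/|K|)$. Hence
$$\int_KP^2\,d\nu=\big(1\pm O(1/|K|)\big)\|P\|_K^2 . \tag{3}$$

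In particular, let $J$ have integer endpoints and length at least $d$. Then the discrete and continuous norms of polynomials on $J$ agree up to constant factors. For long intervals this follows from (3). For each of the finitely many remaining lengths, it follows from equivalence of norms.

### 5.1 The Reduction.

Call an interval in $[0,n]$ admissible if it is dyadic of length at least $d$, or has the form $[a,a+d]$ with $a$ an integer. There are $O(n)$ such intervals, and each point lies in $O(L)$ of the $\widehat J$.

Center $\mathcal N_J$ at the discrete least-squares fit on $J$. By the norm equivalence above, (1) holds with the discrete error on its right-hand side. Lemma 3.3 also holds, because $\widehat J$ contains $O(|J|)$ sites. Here a link is charged for the sites in $(x_u,x_v]$, and the first link is also charged for site $0$.

For Lemma 3.4, mark anchors directly in a resolved spline $f^*$. We may assume that its error is at most that of the zero function. It has $O(n)$ knots.

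Every anchor piece $I_i$ contains an admissible $J$ with $|J|\ge|I_i|/4$. If $|I_i|\ge4d$, take a longest dyadic subinterval. Otherwise take the interval spanned by $d+1$ consecutive sites. The arguments for the side conditions, compatibility, and weight are unchanged, and Lemma 3.2 is not needed.

### 5.2 Finding the Links.

Form blocks from consecutive sites, using discrete least squares, and place block boundaries at half-integers. On a block with at most $d$ sites, use the interpolant of least degree. Inequality (2) and the bound on the number of blocks hold as before.

The new difficulty is that $\widetilde W$ changes its formula whenever a knot crosses a site. We show that most sites can be replaced by Lebesgue measure.

Cut the domain of the link into *segments* at the block boundaries, and let $H=\delta^{-4D-2}$. Let $\widetilde\mu$ equal $\mu$ within distance $H$ of a segment endpoint, and Lebesgue measure elsewhere. Both measures are even on each segment.

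**Lemma 5.1.** *Let $\nu,\nu'$ be $\mu,\widetilde\mu$ in either order. For every link $g$ there is a link $g'$, with the same knots and the same outermost polynomials, such that over the domain of the link*
$$\int(g'-q_\lambda)^2\,d\nu'\le(1+O(\delta))\int(g-q_\lambda)^2\,d\nu .$$

*Proof.* There are fewer than $4D$ gaps between consecutive knots. So for some $h\in\{\delta^{-1},\dots,\delta^{-4D}\}$, no gap lies in $[h,h/\delta)$.

A *cluster* is a maximal run of at least two knots whose consecutive gaps are below $h$. Its convex hull has length less than $4Dh$. Call a cluster *remote* if its hull is at distance at least $h/\delta$ from every segment endpoint.

The knots and segment endpoints divide the domain into half-open *stretches*. On each stretch, $g-q_\lambda$ is a polynomial. Consider first a stretch outside the hulls of remote clusters.

- If its length is at least $1/\delta$, then by (3) its two integrals agree up to a factor $1+O(\delta)$.
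- Otherwise it ends at a segment endpoint or lies in a cluster that is not remote. It is then within distance $H$ of a segment endpoint, where the measures coincide.

Now consider a remote cluster with hull $K$. The two adjacent stretches $K_1,K_2$ have length at least $h/\delta$, and they lie in the same segment as $K$. Let $Q_j$ be the polynomial $g-q_\lambda$ on $K_j$, and put $e=\sum_j\int_{K_j}Q_j^2\,d\nu$. By (3) and equivalence of norms, $\max_KQ_j^2=O(\delta e/h)$.

The spline $g$ shows that a bridge for $Q_2-Q_1$ exists on the knots of the cluster. Let $\sigma$ be the bounded bridge of Lemma 3.1, and set $g'=q_\lambda+Q_1+\sigma$ on $K$. Since $\nu'(K)=O(h)$, the new integral over $K$ is $O(\delta e)$.

Do this for every remote cluster, and put $g'=g$ elsewhere. Each stretch is adjacent to at most two clusters, so summing the bounds proves the lemma. □

*Proof of Theorem 2.3.* Run the procedure of Lemma 4.1 with $\widetilde\mu$ in place of $\mu$ in $\widetilde W$. The atoms of $\widetilde\mu$, the ends of its Lebesgue parts, and the segment endpoints divide the domain into $O(H/\delta^2)$ cells. Once the knots are assigned to open cells, the objective is a polynomial. There are $\delta^{-O(d^2)}$ assignments.

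For each solution found, keep its knots and recompute its coefficients to minimize the true weight $W$. This is a linear least-squares problem of constant size, and its data come from prefix sums.

To analyze this, let $g^*$ and $\lambda$ be as in Lemma 4.1, so that $\widetilde W(g^*)\le3\lambda$. Apply Lemma 5.1 from $\mu$ to $\widetilde\mu$. It shows that the search finds a link whose objective value is at most $\widetilde W(g^*)+O(\delta\lambda)$.

Now apply the lemma from $\widetilde\mu$ to $\mu$. It shows that some link $g'$ on the knots found has $\widetilde W(g')\le\widetilde W(g^*)+O(\delta\lambda)$. By (2), the recomputed link has weight at most $W(g')\le W(g^*)+O(\delta\lambda)$.

Lemma 4.2 and the reduction of Section 5.1 now give a spline with at most $k$ knots. Its squared error is at most $1+O(\delta)$ times that of $f^*$, plus $O(n\tau)\le2^{-L}$. Rescaling $\delta$ completes the proof. □

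We do not know whether Theorem 2.3 holds for arbitrarily spaced data, or against splines that are not resolved.

## APPENDIX

### A. Proof of Lemma 4.3

Write
$$q=P+\sum_b\sum_{j=0}^da_{b,j}(x-b)_+^j,$$
where $b$ ranges over the interior breakpoints. The $a_{b,j}$ are integers of magnitude $2^{O(L)}$. Discard breakpoints at which they all vanish. Put
$$m_b=d+1-\min\{j:a_{b,j}\ne0\},\qquad k^*=\sum_b\Big\lceil\frac{m_b}{d-r}\Big\rceil .$$

*Case (i): $k\ge k^*$.* Place $\lceil m_b/(d-r)\rceil$ knots near each $b$ and let them tend to $b$. For $j<m_b$, the splines $\sigma_j$ from the proof of Lemma 3.1 converge boundedly, almost everywhere, to $(-1)^j\binom dj(x-b)_+^{d-j}$. These limits span the terms of $q$ at $b$. Hence $\mathrm{opt}_k(q)=0$.

*Case (ii): $k<k^*$.* Let $f\in\mathcal S_k$. The intervals $U_b=(b-\frac12,b+\frac12)$ are disjoint. So for some $b$, the knots $t_1,\dots,t_c$ of $f$ in $U_b$ satisfy $c(d-r)<m_b$.

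As in Prony's method, we use the annihilating polynomial
$$\omega(x)=\prod_{i=1}^c(x-t_i)^{d-r}=\sum_{l<m_b}\omega_l(x-b)^l .$$
It is monic, so one of the $\omega_l$ equals $1$.

Let $\chi$ be a translate of a fixed smooth function, compactly supported in $U_b$ and equal to $1$ near $b$. For $0\le e<m_b$, put $\varphi_e=(x-b)^e\omega\chi$. Then $\|\varphi_e^{(d+1)}\|=O(1)$.

For any smooth $\varphi$ with compact support, integration by parts gives
$$\int P\varphi^{(d+1)}=0,\qquad \int(x-t)_+^j\,\varphi^{(d+1)}(x)\,dx=(-1)^{j+1}j!\,\varphi^{(d-j)}(t).$$

Each $\varphi_e$ vanishes to order at least $d-r$ at every knot of $f$, so $\int f\varphi_e^{(d+1)}=0$. On the other hand,
$$\int q\,\varphi_e^{(d+1)}=\sum_{l<m_b}\alpha_{l+e}\,\omega_l ,$$
where $\alpha_i=(-1)^{d-i+1}(d-i)!\,i!\,a_{b,d-i}$ for $i<m_b$, and $\alpha_i=0$ otherwise.

The matrix $(\alpha_{l+e})$ has constant size and integer entries of magnitude $2^{O(L)}$. It is anti-triangular, and its anti-diagonal entry $\alpha_{m_b-1}$ is nonzero. By Cramer's rule, its inverse has entries of magnitude $2^{O(L)}$. Since some $\omega_l$ equals $1$, there is an $e$ with
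$$2^{-O(L)}\le\Big|\int(q-f)\,\varphi_e^{(d+1)}\Big|=O(\|q-f\|). \qquad\square$$
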